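# On Adaptive Uniform Deconvolution with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density deconvolution when each observation is, with unknown probability at most one half, an arbitrary outlier. The density is supported in a known bounded interval and lies in a Sobolev ball of known, sufficiently large radius. Its smoothness $s$ is only known to lie in $[s_0,s_1]$, where $1/2<s_0<s_1$. We show that zeros of the error characteristic function can then be an advantage. For uniform errors, a single estimator attains the minimax rate of mean integrated squared error for every $s$ and every outlier probability if and only if $s_1\le 3s_0/2$. For a zero-free error law with the same minimax rates, this is impossible on every interval. More generally, we find the critical value of $s_1/s_0$ for a class of compactly supported errors whose characteristic functions have a two-term expansion, excluding a discrete set of support lengths. It depends on the displacement of the zeros from a lattice. For one intermediate range of displacements, we leave open what happens at the critical ratio itself.

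*AMS Subject Classification:* Primary 62G07. Secondary 62G20, 62G35, 42A38.

*Key-words:* Adaptation; characteristic functions; contamination; deconvolution; uniform distribution.

## 1. Introduction and summary

A camera that moves at constant speed records the convolution of a scene with a uniform density. It also records stray counts which have not passed through the blur. Deconvolution amplifies these, so the right amount of smoothing depends both on the regularity of the scene and on the proportion of outliers. Usually neither is known.

The classical theory of deconvolution, as in Fan [6], assumes that the error characteristic function has no real zeros. The uniform law violates this assumption. Feuerverger, Kim and Sun [7] recovered the classical rate for signals of finite variance by subtracting a *corrector*, built from the values of the empirical characteristic function at the zeros. Hall and Meister [10], Delaigle and Meister [5], Belomestny and Goldenshluger [1], and Goldenshluger and Kim [8] study when zeros slow the rate and when they do not; the last of these also treats unknown smoothness. In this literature the zeros are at best harmless.

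Outliers have been studied mainly for directly observed data. In Huber's model [12], Liu and Gao [16] showed that for pointwise density estimation one can adapt, up to a logarithm, to the smoothness or to the outlier probability, but not to both. Uppal, Singh and Póczos [18] obtained rates for integrated losses, and joint adaptation when the outliers have a bounded density. The obstacle for arbitrary outliers is that a narrow bump in the data may be either a feature of a rough density or a cluster of outliers on a smooth one.

The corrector of [7] has mean zero whatever the signal may be, so a large corrector is evidence of outliers. This suggests a question: does the corrector reveal enough about the outliers to make joint adaptation possible? For boundedly supported densities in a Sobolev ball of known radius, with $s_0>1/2$, we show that it does, without logarithmic loss, precisely when $s_1\le 3s_0/2$. We also show that the presence of zeros is not sufficient, and that their position matters. We know of no earlier result in which zeros make joint adaptation possible.

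Section 2 introduces the class of errors and finds the minimax rate when both parameters are known. Section 3 constructs the adaptive estimator and determines the critical ratio $s_1/s_0$. Section 4 proves the main analytic tool, an inequality which controls a nonnegative function by Fourier samples on a displaced lattice below the Nyquist rate. Examples are given in section 5.

In engineering, known spectral zeros have long served as parity checks against impulse noise; see Wolf [20]. That method relies on the impulses being sparse. Our outliers need not be sparse, and we rely on the fact that they form a positive measure.

We write $\mathcal Fu(t)=\int u(x)e^{itx}dx$, $\langle t\rangle=(1+t^2)^{1/2}$ and $x_+=\max(x,0)$. The Sobolev space $H^\tau$ has norm given by $\|u\|_\tau^2=(2\pi)^{-1}\int\langle t\rangle^{2\tau}|\mathcal Fu|^2$, and $\|u\|=\|u\|_0$. The notation $a\ll b$ means $a\le Cb$, and $a\asymp b$ means $a\ll b\ll a$. Constants may depend on the error law, on $\ell,Q,s_0,s_1$ and on fixed auxiliary choices, but not on $n,s,\eta,T$, the signal or the outliers.

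## 2. Deconvolution with outliers

### 2.1. Preliminaries

We observe independent variables $Y_1,\dots,Y_n$ with law

$$(1-\eta)\,f*g+\eta\Lambda,\qquad 0\le\eta\le 1/2, \tag{2.1}$$

where $\Lambda$ is an arbitrary probability measure. The error density $g$ is known. Throughout, it has bounded support, is infinitely differentiable outside $[-1,1]$, and has characteristic function

$$\varphi(t)=t^{-\gamma}\{Ae^{it}+Be^{-it}+O(t^{-1})\},\qquad t\to+\infty. \tag{2.2}$$

Here $\gamma>0$, and the complex numbers $A,B$ are not both zero. When $AB\ne0$, the zeros of $Ae^{iz}+Be^{-iz}$ are

$$z_k=z_0+k\pi\quad(k\in\mathbb Z),\qquad \Re z_0=\pi\beta,\quad -\tfrac12<\beta\le\tfrac12 .$$

We call $\beta$ the *displacement*. The uniform law on $[-1,1]$ has $\gamma=1$ and $\beta=0$.

Fix $\ell>0$ and $1/2<s_0<s_1$, and let $N$ be the least integer exceeding $\ell$. If $AB\neq0$ and $\beta\ne0$, we assume that $\ell$ is not an integer. For $s\in[s_0,s_1]$, let $\Theta_s$ be the set of densities $f$ supported in $[-\ell,\ell]$ with $\|f\|_s\le Q$. We take $Q$ large enough that some $C^\infty$ density $f_0$, positive exactly on $(-\ell,\ell)$, has $\|f_0\|_{s_1}<Q$. By positivity and continuity,

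$$\inf\{f_0*g(y):y\in I+\operatorname{supp}g\}>0\quad\text{for each compact } I\subset(-\ell,\ell). \tag{2.3}$$

Put

$$R_n(\hat f;s,\eta)=\sup_{f\in\Theta_s,\ \Lambda}\mathbb E\|\hat f-f\|^2,\qquad r_n(s,\eta)=(n^{-1}+\eta^2)^{2s/(2s+2\gamma+1)}.$$

**Lemma 2.1.** *Fix $L>0$ and $\tau\ge0$. Then $\|\Delta*g\|_{-\tau}\asymp\|\Delta\|_{-\tau-\gamma}$ for all $\Delta\in H^{-\tau-\gamma}$ supported in $[-L,L]$.*

*Proof.* The upper bound follows from $|\varphi(t)|\ll\langle t\rangle^{-\gamma}$. For the lower bound we use the Logvinenko–Sereda theorem (see [15]): if a measurable set $E$ satisfies $\inf_x|E\cap[x,x+b]|>0$ for some $b$, then $\int|F|^2\ll\int_E|F|^2$ for all $F\in L^2$ with spectrum in a given bounded interval.

By (2.2), $E=\{t:|\varphi(t)|\ge c\langle t\rangle^{-\gamma}\}$ is such a set for small $c$. Let $m$ be the convolution of $\langle t\rangle^{-\tau-\gamma}$ with a nonzero, nonnegative Schwartz function of bounded spectrum. Then $m(t)\asymp\langle t\rangle^{-\tau-\gamma}$, and the theorem applies to $F=m\,\mathcal F\Delta$. □

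Our estimators are assembled from least squares fits. Fix $L\in(\ell,N)$ and $\sigma\in[0,1/2)$. By Lemma 2.1,

$$\mathcal V=\{\Delta*g:\ \Delta\in H^{-\sigma-\gamma}\text{ real},\ \operatorname{supp}\Delta\subset[-L,L]\}$$

is closed in the real space $H^{-\sigma}$. Let $\Pi$ be the orthogonal projection onto it.

Let $K$ be a smooth even density supported in $|x|\le\min(1,L-\ell)$, and put $K_T(x)=TK(Tx)$. Then $\mathcal FK_T\ge1/2$ on $[-T,T]$. Since $\sigma<1/2$, scaling gives $T^\sigma\|K_T\|_{-\sigma}\le c_0T^{1/2}$ for a constant $c_0$. For $T=1,2,4,\dots$ with $T\le n$, define

$$p_T=\frac1n\sum_{j=1}^nK_T(\cdot-Y_j),\qquad \Delta_T*g=\Pi p_T,\qquad \mathcal F\hat d_T=1_{\mathcal B_T}\frac{\mathcal F\Delta_T}{\mathcal FK_T},$$

where $\mathcal B_1=[-1,1]$ and $\mathcal B_T=\{T/2<|t|\le T\}$ for $T\ge2$.

In the analysis we condition on which observations are outliers and on their values. Let $\alpha$ be their proportion in the sample. Unconditionally, $\mathbb E\alpha^2\le\eta^2+\eta/n$. We have

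$$p_T=(1-\alpha)f*K_T*g+q_T+e_T,$$

where the first term lies in $\mathcal V$, the function $q_T\ge0$ is the contribution of the outliers, and $e_T$ is the centered contribution of the other observations. Thus $\int q_T=\alpha$. With $M_T=T^\sigma\|q_T\|_{-\sigma}$ and $E_T=T^\sigma\|e_T\|_{-\sigma}$,

$$M_T\le c_0\alpha T^{1/2},\qquad \mathbb EE_T^2\le c_0^2T/n. \tag{2.4}$$

Define $d_T$ by $\mathcal Fd_T=(1-\alpha)1_{\mathcal B_T}\mathcal Ff$. Since $\{\Delta_T-(1-\alpha)f*K_T\}*g=\Pi(q_T+e_T)$, Lemma 2.1 gives

$$\|\hat d_T-d_T\|\ll T^\gamma(M_T+E_T). \tag{2.5}$$

### 2.2. Mean integrated squared error bounds

When $s$ and $\eta$ are known, the zeros do not affect the rate.

**Theorem 2.2.** *Under the assumptions of section 2.1, $\inf_{\hat f}R_n(\hat f;s,\eta)\asymp r_n(s,\eta)$, uniformly in $n\ge1$, $s\in[s_0,s_1]$ and $\eta\in[0,1/2]$.*

*Proof.* Take $\sigma=0$. By (2.4) and (2.5), the risk of $\sum_{T\le T_*}\hat d_T$ is at most a constant times $T_*^{2\gamma+1}(n^{-1}+\eta^2)+T_*^{-2s}$. Balancing the terms gives the upper bound.

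For the lower bound, let $\psi\ne0$ be a derivative, of order greater than $\gamma+2$, of a real smooth function supported in $[0,1]$. Put $\psi_T(x)=T^{1/2}\psi(Tx)$ for $T\ge\max(1,2/\ell)$. The function $\Psi$ with $\mathcal F\Psi(t)=1_{t>0}\,t^{-\gamma}\mathcal F\psi(t)$ lies in $L^1\cap L^2$. By (2.2), $\psi_T*g$ differs from

$$2T^{1/2-\gamma}\,\Re\{A\Psi(T(x-1))+B\Psi(T(x+1))\}$$

by $O(T^{-\gamma-1})$ in $L^2$. Since $\psi_T*g$ is supported in a fixed bounded interval,

$$\|\psi_T*g\|\ll T^{-\gamma},\qquad \int|\psi_T*g|\ll T^{-\gamma-1/2}. \tag{2.6}$$

Consider the functions

$$f_0+cT^{-s-1/2}\sum_{0\le k<\lfloor\ell T/2\rfloor}\pm\,\psi_T(\cdot-k/T).$$

For small $c$ they are at least $f_0/2$ and belong to $\Theta_s$. The norm bound follows from disjointness of supports at integer orders and from interpolation in between. By (2.3) and (2.6), changing one sign changes the law of a clean observation by $O(c^2T^{-2s-2\gamma-1})$ in $\chi^2$ divergence. Assouad's lemma [17], with $T\asymp n^{1/(2s+2\gamma+1)}$, gives the lower bound $n^{-2s/(2s+2\gamma+1)}$. This holds for every $\eta$, since $\Lambda=f*g$ is allowed.

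Next let $\eta>0$ and $f_1=f_0+cT^{-s}\psi_T$, with $T\asymp\eta^{-2/(2s+2\gamma+1)}$. For small $c$ we have $f_1\in\Theta_s$, and by (2.6) the laws $P_i=f_i*g$ are within total variation $\eta$. As in Chen, Gao and Ren [3], let $\eta\Lambda_i$ be $(1-\eta)(P_{1-i}-P_i)_+$ plus a common remainder. The two mixtures (2.1) coincide, so the risk is at least $\|f_1-f_0\|^2/4\asymp\eta^{4s/(2s+2\gamma+1)}$. □

## 3. Adaptive deconvolution

### 3.1. Motivation for the estimator

By (2.5), a block $\hat d_T$ should be discarded unless its norm exceeds a multiple of $T^\gamma(M_T+E_T)$. The difficulty is that $M_T$ is unobserved and can be of order $\alpha T^{1/2}$.

Suppose that the errors are uniform and $\sigma=0$. For a nonnegative function $q$, periodization can only increase the $L^2$ norm, so Parseval's formula gives

$$\|q\|^2\le\int_{-1}^1\Big\{\sum_mq(y+2m)\Big\}^2dy=\frac12\Big(\int q\Big)^2+\frac12\sum_{k\ne0}|\mathcal Fq(k\pi)|^2. \tag{3.1}$$

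The signal contributes nothing at the frequencies $k\pi$, $k\ne0$. Hence all but $O(\alpha)$ of $M_T$ is visible there, up to sampling error. This gain of $T^{1/2}$ is the source of the adaptation.

For general $g$, we measure the visible part by the least squares residual:

$$\xi_T=p_T-\Pi p_T,\qquad S_T=T^\sigma\|\xi_T\|_{-\sigma}.$$

In the uniform case the residual is a smoothed corrector of the kind introduced in [7]. To see this, take $\sigma=0$ and $L$ an integer; the restriction $L<N$ is immaterial when $\beta=0$. Then $\mathcal V$ consists of the real $L^2$ functions on $[-L-1,L+1]$ with constant periodization. If $p_T$ is supported in that interval, then

$$\mathcal F\xi_T(t)=\sum_{k\ne0}\varphi_n(k\pi)\,\mathcal FK_T(k\pi)\,\varphi^\dagger(t-k\pi),\qquad \varphi^\dagger(t)=\frac{\sin (L+1)t}{(L+1)t},$$

where $\varphi_n$ is the empirical characteristic function. Also $S_T^2=(2L+2)^{-1}\sum_{k\ne0}|\varphi_n(k\pi)\mathcal FK_T(k\pi)|^2$. This is a tapered form of the statistic proposed in [7] for finding the width of the error.

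We use $S_T$ to set the level in a block thresholding rule (cf. [9]). With a constant $C_0$ specified in (3.4), put

$$\lambda_T=C_0T^\gamma\big(S_T+3c_0\sqrt{T/n}\big),\qquad \rho_T=Q(T/2)^{-s_0}.$$

The estimator is

$$\hat f=\sum_T\tilde d_T,\qquad \tilde d_T=\min\{(\|\hat d_T\|-\lambda_T)_+,\ \rho_T\}\,\frac{\hat d_T}{\|\hat d_T\|}, \tag{3.2}$$

with $0/0=0$. The threshold deals with the visible outliers, and the cap $\rho_T$ limits the effect of the others. The estimator uses $g,\ell,Q,s_0$ and $\sigma$, but neither $s$ nor $\eta$.

### 3.2. The range of adaptation

Define

$$\sigma_*=\begin{cases}\min\{(2N|\beta|-\frac12)_+,\ \frac12\},&AB\ne0,\\[2pt] \frac12,&AB=0,\end{cases}\qquad\quad w=\frac{2\gamma+1}{2\gamma+2\sigma_*}.$$

**Theorem 3.1.** *Make the assumptions of section 2.1.*

*(a) Suppose that $s_1/s_0<w$, or that $s_1/s_0=w$, $AB\ne0$ and $N|\beta|<1/4$. Then, for suitable $\sigma$ and $C_0$, the estimator (3.2) satisfies*

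$$R_n(\hat f;s,\eta)\ll r_n(s,\eta)$$

*uniformly in $n\ge1$, $s\in[s_0,s_1]$ and $\eta\in[0,1/2]$.*

*(b) Suppose that $s_1/s_0>w$. Then there is $\delta>0$ such that, for all large $n$, every estimator satisfies*

$$\max\left\{\frac{R_n(\hat f;s_0,0)}{r_n(s_0,0)},\ \frac{R_n(\hat f;s_1,n^{-1/4})}{r_n(s_1,n^{-1/4})}\right\}\ge n^\delta.$$

*In particular, for uniform errors and any $\ell>0$, joint adaptation is possible if and only if $s_1\le3s_0/2$.*

Thus the critical ratio equals $1+1/(2\gamma)$ while $N|\beta|\le1/4$. It then decreases, reaching $1$ at $N|\beta|=1/2$.

### 3.3. Proof of Theorem 3.1(a)

The following extension of (3.1) is proved in section 4.

**Lemma 3.2.** *Suppose that $AB\ne0$, $0\le\sigma<1/2$ and $2N|\beta|<\sigma+1/2$. Then, for every nonnegative $q\in C_c^\infty(\mathbb R)$ and every $v\in\mathcal V$,*

$$\|q\|_{-\sigma}\ll\int q+\|q-v\|_{-\sigma}.$$

The hypothesis of (a) implies $w>1$, so $AB\ne0$ and $\sigma_*<1/2$. Take $\sigma=0$ if $N|\beta|<1/4$, and otherwise take $\sigma$ slightly larger than $\sigma_*$. Then Lemma 3.2 applies, and

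$$s_1(2\gamma+2\sigma)\le s_0(2\gamma+1). \tag{3.3}$$

Since $\xi_T=(1-\Pi)(q_T+e_T)$, we have $S_T\le M_T+E_T$. Lemma 3.2, with $v=\Pi q_T$, gives $M_T\ll\alpha T^\sigma+S_T+E_T$. By (2.5) there is therefore a constant $C_0$ such that

$$\|\hat d_T-d_T\|\le C_0T^\gamma(S_T+E_T+\alpha T^\sigma). \tag{3.4}$$

We use this constant in $\lambda_T$. Write $D_T=(E_T-3c_0\sqrt{T/n})_+$. Then

$$(\|\hat d_T-d_T\|-\lambda_T)_+\ll T^\gamma D_T+\alpha T^{\gamma+\sigma},\qquad \lambda_T\ll T^{\gamma+1/2}(\alpha+n^{-1/2})+T^\gamma D_T.$$

If $x'=(1-\lambda/\|x\|)_+x$, the triangle inequality gives, for any $d$,

$$\|x'-d\|\le2\min(\lambda,\|d\|)+(\|x-d\|-\lambda)_+.$$

The cap in (3.2) is projection onto the ball of radius $\rho_T$, which contains $d_T$. It cannot increase the error, and it makes the error at most $2\rho_T$. Since $\|d_T\|\ll T^{-s}$, we obtain

$$\begin{aligned}\|\tilde d_T-d_T\|^2\ll{}&\min\{T^{2\gamma+1}(\alpha^2+n^{-1}),\,T^{-2s}\}\\&+\min\{\alpha^2T^{2\gamma+2\sigma},\,T^{-2s_0}\}+T^{2\gamma}D_T^2.\end{aligned} \tag{3.5}$$

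To bound $D_T$ we use Talagrand's inequality in the following form, a consequence of [2]. Let $V=\sup_h|\sum_j\{h(Y_j)-\mathbb Eh(Y_j)\}|$ for i.i.d. $Y_j$ and a countable class of functions with $|h|\le b$ and $\sum_j\operatorname{Var}h(Y_j)\le v$. Then

$$P\{V>2\mathbb EV+C(\sqrt{vx}+bx)\}\le e^{-x},\qquad x>0.$$

By duality, $E_T$ is such a supremum over the clean observations, with $h=n^{-1}T^\sigma u*K_T$ and $u$ in a countable dense subset of the unit ball of $H^\sigma$. We may take $b=c_0T^{1/2}/n\le c_0n^{-1/2}$. Since $s_0>1/2$, the density $f*g$ is uniformly bounded, so $v\ll T^{2\sigma}/n$. Using (2.4),

$$P\{E_T>2c_0\sqrt{T/n}+CT^\sigma n^{-1/2}(1+x)\}\le e^{-x}.$$

Integration gives $\mathbb ED_T^2\ll n^{-1}T^{2\sigma}\exp(-cT^{1/2-\sigma})$, and hence $\sum_TT^{2\gamma}\mathbb ED_T^2\ll n^{-1}$.

The blocks are orthogonal, and $\|f-\sum_Td_T\|\ll\alpha+n^{-s}$. Summing (3.5) over dyadic $T$ bounds the conditional risk by a constant times

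$$(n^{-1}+\alpha^2)^{2s/(2s+2\gamma+1)}+\alpha^{2s_0/(s_0+\gamma+\sigma)}. \tag{3.6}$$

By (3.3) and $\alpha\le1$, the second term is at most the first. Jensen's inequality and $\mathbb E\alpha^2\le\eta^2+n^{-1}$ complete the proof. □

### 3.4. Proof of Theorem 3.1(b)

As in Liu and Gao [16], we make a rough density without outliers produce the same data as a smooth density with outliers. Here this requires a large perturbation whose convolution with $g$ is bounded below.

**Lemma 3.3.** *Let $\sigma=0$ or $0<\sigma<\sigma_*$. There are a constant $C$, a compact set $I\subset(-\ell,\ell)$ and, for all large real $T$, real smooth functions $u_T$ supported in $I$, such that*

$$u_T*g\ge-C,\qquad \Big|\int u_T\Big|\le C,\qquad \|u_T\|\gg T^{\gamma+\sigma},\qquad \|u_T\|_{s_0}\ll T^{s_0+\gamma+\sigma}.$$

*Proof.* For $\sigma=0$, take $u_T(x)=T^\gamma\chi(x)\cos Tx$ with a fixed real $\chi\ne0$ in $C_c^\infty(-\ell,\ell)$. Then $|u_T*g|\le\int|\varphi\,\mathcal Fu_T|\ll1$, and the other claims are immediate.

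Otherwise put $\kappa=\sigma+1/2\in(1/2,1)$. We first find a nonzero periodic exponential sum $a(t)=\sum a_me^{itx_m}$, with all $|x_m|<\ell$, such that

$$a(t)(Ae^{it}+Be^{-it})=\sum b_me^{ity_m},\qquad |\arg b_m|\le\frac\pi2(1-\kappa)\ \text{ whenever }b_m\ne0. \tag{3.7}$$

If $AB=0$, take $a=1/(A+B)$. If $AB\ne0$, then $\kappa<2N|\beta|$, and $\zeta_0=-B/A$ has argument $2\pi\beta$. We choose a nonzero polynomial $P(\zeta)=\sum_{m=0}^Nb_m\zeta^m$ that vanishes at $\zeta_0$ and has coefficients in the required sector, as follows.

- If $2N|\beta|<1$, the angle between $1$ and $-\zeta_0^N$ is $\pi(1-2N|\beta|)<\pi(1-\kappa)$. A unimodular multiple of $\zeta^N-\zeta_0^N$ will do.
- If $2N|\beta|\ge1$, the arguments of $1,\zeta_0,\dots,\zeta_0^N$ move through at least $\pi$ in equal steps of at most $\pi$. Their convex hull therefore contains $0$, and we can take all $b_m\ge0$.

Write $P(\zeta)=(A\zeta+B)\sum_{m=0}^{N-1}a_m\zeta^m$. Then (3.7) holds with $x_m=2m-N+1$ and $y_m=2m-N$. As $\ell$ is not an integer, $|x_m|\le N-1<\ell$.

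Let $U_T$ be the real function with $\mathcal FU_T(t)=t^{\gamma+\kappa-1}e^{-t/T}a(t)$ for $t>0$. Explicitly,

$$U_T(x)=\frac{\Gamma(\gamma+\kappa)}\pi\,\Re\sum a_m\{T^{-1}+i(x-x_m)\}^{-\gamma-\kappa}.$$

Plancherel's formula gives $\|U_T\|\asymp T^{\gamma+\sigma}$ and $\|U_T\|_{s_0}\ll T^{s_0+\gamma+\sigma}$. By (2.2), and because $t^{\kappa-1}\min(1,t^{-1})$ is integrable on $(0,\infty)$,

$$U_T*g(y)=\frac{\Gamma(\kappa)}\pi\,\Re\sum b_m\{T^{-1}+i(y-y_m)\}^{-\kappa}+O(1),$$

uniformly in $y$ and $T$. By (3.7), each summand has nonnegative real part.

Put $u_T=\chi U_T$, where $\chi\in C_c^\infty(-\ell,\ell)$ is real and equals $1$ near every $x_m$. The explicit formula shows that $(1-\chi)U_T$ is bounded in $L^\infty$ and in $L^2$, uniformly in $T$. Together with the boundedness of multiplication by $\chi$ on $H^{s_0}$, this gives the first, third and fourth claims. The second follows from $|\int u_T|\le\int|\mathcal FU_T\,\mathcal F\chi|\ll1$. □

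By (2.3), there is a constant $C'\ge C+1$ for which $(u_T+C'f_0)*g\ge0$. Put

$$h_T=\frac{u_T+C'f_0}{C'+\int u_T},\qquad f_1=(1-\eta)f_0+\eta h_T,\qquad \eta=cT^{-s_0-\gamma-\sigma}.$$

Then $h_T*g$ is a probability density, although $h_T$ need not be one. We have $\|\eta h_T\|_{s_0}\ll c$, and Sobolev embedding gives $\sup|\eta u_T|\ll c$. Hence $f_1\in\Theta_{s_0}$ for a small fixed $c$. Moreover,

$$f_1*g=(1-\eta)f_0*g+\eta\,h_T*g,\qquad \|f_1-f_0\|\gg\eta T^{\gamma+\sigma}$$

for large $T$. The same law thus arises from $f_1\in\Theta_{s_0}$ without outliers and from $f_0\in\Theta_{s_1}$ with outlier probability $\eta$. For all small $\eta>0$, all $n$ and every estimator, it follows that

$$R_n(\hat f;s_0,0)+R_n(\hat f;s_1,\eta)\gg\eta^{2s_0/(s_0+\gamma+\sigma)}. \tag{3.8}$$

If $s_1/s_0>w$, we can choose $\sigma$ in Lemma 3.3 with $s_1(2\gamma+2\sigma)>s_0(2\gamma+1)$. For $\eta=n^{-1/4}$, the right side of (3.8) is $n^{-b}$, where $b=s_0/\{2(s_0+\gamma+\sigma)\}$. The choice of $\sigma$ gives $b<s_1/(2s_1+2\gamma+1)$, and $s_0>1/2$ gives $b<2s_0/(2s_0+2\gamma+1)$. These are the exponents of $r_n(s_1,n^{-1/4})$ and $r_n(s_0,0)$, which proves (b). □

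**Remark 3.4.** The proofs also give the cost of exceeding the critical ratio when $AB\neq0$ and $N|\beta|<1/4$. The bound (3.6) did not use (3.3). So for any $s_1$, the estimator (3.2) with $\sigma=0$ has risk $\ll r_n(s,\eta)+\eta^{2s_0/(s_0+\gamma)}$ whenever $\eta=0$ or $\eta\ge1/n$. By (3.8), an estimator that is rate optimal at $(s_0,0)$ must incur the extra term for small $\eta$, once that term exceeds a large multiple of $r_n(s_0,0)$.

**Remark 3.5.** It is essential that outliers only add mass. Suppose that the law of the data is merely within total variation $\eta$ of $f*g$. The last pair of densities in the proof of Theorem 2.2, taken with $s=s_0$, then gives (3.8) with $\sigma=1/2$. In that model no estimator attains $r_n$ for all $\eta$ at two different values of $s$, even for uniform errors.

**Remark 3.6.** Under our assumptions, the only case not decided by Theorem 3.1 is $s_1/s_0=w$ with $1/4\le N|\beta|<1/2$.

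## 4. Sampling at displaced zeros

We now prove Lemma 3.2. When $\beta\ne0$, the periodization in (3.1) acquires phases, and its values lie in a sector. The first lemma shows that such a function is controlled by half of its Fourier coefficients. For functions of period $2$, write $\oint u=\frac12\int_{-1}^1u$ and $u_k=\oint u(y)e^{ik\pi y}$.

**Lemma 4.1.** *Let $0\le\sigma<1/2$ and $0\le\kappa<\sigma+1/2$. Let $Z$ be smooth and $2$-periodic, with $|\arg Z|\le\pi\kappa/2$ wherever $Z\ne0$, and put $\nu=\Re Z$. Then*

$$\sum_{k\in\mathbb Z}\langle k\rangle^{-2\sigma}|\nu_k|^2\ll\sum_{k\ge0}\langle k\rangle^{-2\sigma}|Z_k|^2,$$

*with a constant depending only on $\sigma$ and $\kappa$.*

The case $\sigma=0$ is an angle estimate of the kind used by Helson and Szegő [11]. For $\sigma>0$ we combine holomorphic potentials (cf. Cohn and Verbitsky [4]), an iterated potential inequality (cf. Verbitsky and Wheeden [19]), and a holomorphic version of the Stroock–Varopoulos comparison of energies. Each step is proved below.

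*Proof.* Suppose first that $\sigma=0$. On real functions, the seminorm $(|u_0|^2+2\sum_{k\ge1}|u_k|^2)^{1/2}$ equals $(\oint u^2)^{1/2}$. Since $|\Im Z|\le\tan(\pi\kappa/2)\,\nu$, the seminorm of $Z$ is at least $\{1-\tan(\pi\kappa/2)\}(\oint\nu^2)^{1/2}$. This suffices, because $\kappa<1/2$.

Now let $a=2\sigma\in(0,1)$, and assume $\nu\not\equiv0$. Write $(1-\zeta)^{a-1}=\sum_{k\ge0}\omega_k\zeta^k$, so that $\omega_k\asymp\langle k\rangle^{-a}$. Consider functions holomorphic in the unit disc and smooth on its closure, with boundary values taken at $\zeta=e^{i\pi y}$. Let $(\cdot,\cdot)$ be the inner product in which the monomials $\zeta^k$ are orthogonal with squared norms $1/\omega_k$. For $k\ge1$,

$$\frac1{\omega_k}=k\int_0^1v^{k-1}(1-v)^{-a}dv=k^2\int_0^1u^{k-1}\Omega(u)\,du,\qquad \Omega(u)=\int_u^1\frac{dv}{v(1-v)^a}.$$

Consequently, with integration against area,

$$(F,G)=F(0)\overline{G(0)}+\frac1\pi\int_{|\zeta|<1}F'\,\overline{G'}\ \Omega(|\zeta|^2). \tag{4.1}$$

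The hypothesis on $\kappa$ allows us to choose $\theta\in(1/2,1)$ with

$$\theta(1-a)+\kappa<1. \tag{4.2}$$

Put $d(x,y)=|e^{i\pi x}-e^{i\pi y}|$ and $\mathcal Iu(x)=\oint d(x,\cdot)^{a-1}u$. With $b=1/\theta-1$, define

$$\mu=(\mathcal I\nu)^b\,\nu,\qquad G(\zeta)=\oint(1-\zeta e^{-i\pi y})^{a-1}\mu(y).$$

The function $\mathcal I\nu$ is smooth and positive, so $\mu$ is smooth and $G$ is smooth on the closed disc. The kernel takes values in the sector $|\arg|\le\pi(1-a)/2$. Hence $G$ lies in this sector, does not vanish, and satisfies $|G|\asymp\mathcal I\mu$ on the circle. Comparison of Taylor coefficients gives

$$(F,G)=\oint F\mu. \tag{4.3}$$

We next show that

$$\mathcal I\nu\ll|G|^\theta\quad\text{on the circle}. \tag{4.4}$$

Fix $x$, and let $m(r)$ be the part of the integral $\mathcal I\nu(x)$ coming from points $x'$ with $d(x,x')\ge r$. If $d(x,x')\ge d(x,y)$, then $d(y,x')\le2d(x,x')$. Thus $\mathcal I\nu(y)\ge2^{a-1}m(d(x,y))$, and

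$$\mathcal I\mu(x)\gg\int_0^2m(r)^b\{-dm(r)\}=\frac{m(0)^{1+b}}{1+b}=\theta\,\{\mathcal I\nu(x)\}^{1/\theta}.$$

This proves (4.4). Put $J=\oint|G|^\theta\nu$. Since $d(x,y)^{a-1}\ge\Re(1-e^{i\pi(x-y)})^{a-1}$ and $\nu\ge0$,

$$\sum_{k\ge0}\omega_k|\nu_k|^2\le\oint\nu\,\mathcal I\nu\ll J. \tag{4.5}$$

Because $0<2-2\theta<1$, we have $\Re\,G^{2\theta-2}\gg|G|^{2\theta-2}$. Therefore

$$|(G^\theta)'|^2=\theta^2|G|^{2\theta-2}|G'|^2\ll(2\theta-1)\,\Re(G^{2\theta-2})\,|G'|^2=\Re\{(G^{2\theta-1})'\,\overline{G'}\}.$$

Also $G(0)>0$. Using (4.1), (4.3), (4.4) and $\theta b=1-\theta$, we obtain

$$(G^\theta,G^\theta)\ll\Re\,(G^{2\theta-1},G)\le\oint|G|^{2\theta-1}(\mathcal I\nu)^b\nu\ll J.$$

Finally, (4.2) places $G^\theta Z$ in a fixed sector of half-angle less than $\pi/2$. The function $G^\theta$ contains only nonnegative powers of $\zeta$, so the Cauchy–Schwarz inequality gives

$$J\ll\Re\oint G^\theta Z\le(G^\theta,G^\theta)^{1/2}\Big(\sum_{k\ge0}\omega_k|Z_k|^2\Big)^{1/2}.$$

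Hence $J\ll\sum_{k\ge0}\omega_k|Z_k|^2$. The lemma follows from (4.5), since $|\nu_{-k}|=|\nu_k|$. □

We shall use the following standard consequence of Schur's test and the inequality $\langle t\rangle\le2\langle t'\rangle\langle t-t'\rangle$.

**(S)** A kernel that is $O(\langle t-t'\rangle^{-M})$ for every $M$ acts boundedly between $L^2$ spaces with the same power weight $\langle t\rangle^{2\tau}$. Either variable may range over $\mathbb R$ or over a subset of $\pi\mathbb Z$.

For compactly supported $u$, define $\mathcal N(u)=\big(\sum_{k\ge1}k^{-2\sigma}|\mathcal Fu(z_k)|^2\big)^{1/2}$.

**Lemma 4.2.** *Let $0\le\sigma<1/2$, $2N|\beta|<\sigma+1/2$ and $0<\delta<1$. Every smooth $q\ge0$ supported in $[-N-\delta,N+\delta]$ satisfies*

$$\|q\|_{-\sigma}\ll\int q+\mathcal N(q).$$

The support may be much longer than $2$, so no such inequality holds for signed functions. For $\sigma=0$ the hypothesis is $N|\beta|<1/4$, which recalls Kadec's theorem [13]. The qualitative principle that vanishing Fourier coefficients prevent a positive measure from concentrating underlies the van der Corput sets of Kamae and Mendès France [14].

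*Proof.* Choose $\chi_0\in C_c^\infty(-1,1)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-\delta,\delta]$. Let $\vartheta$ be the smooth $2$-periodic function with $\vartheta(N+u)=u\chi_0(u)$ for $|u|\le1$. The number $y-\vartheta(y)$ lies between $y$ and a nearest point of $N+2\mathbb Z$, and it equals $\pm N$ when $N\le|y|\le N+\delta$. Hence $|y-\vartheta(y)|\le N$ on the support of $q$.

Define

$$W(y)=\sum_me^{iz_0(y+2m)}q(y+2m),\qquad Z=e^{-i\pi\beta\vartheta}\,W.$$

Each summand of $Z$ has argument at most $\pi N|\beta|<\pi/2$ in absolute value, and modulus comparable to $q(y+2m)$. Thus Lemma 4.1 applies with $\kappa=2N|\beta|$, and $q\ll\nu=\Re Z$.

We have $W_k=\frac12\mathcal Fq(z_k)$, and $|W_k|\ll\int q$ for all $k$. The sequence $(Z_k)$ is the convolution of $(W_j)$ with a fixed rapidly decreasing sequence. For $k\ge0$, the terms with $j\le0$ contribute $O(\langle k\rangle^{-1}\int q)$. Applying (S) to the other terms gives

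$$\sum_{k\ge0}\langle k\rangle^{-2\sigma}|Z_k|^2\ll\Big(\int q\Big)^2+\mathcal N(q)^2.$$

The norm $\|\cdot\|_{-\sigma}$ is monotone on nonnegative functions, because $\langle t\rangle^{-\sigma}$ is the Fourier transform of a positive measure. Let $\chi_1\ge0$ be a smooth cutoff equal to $1$ on $[-N-1,N+1]$. Since $\mathcal F(\chi_1\nu)(t)=\sum_k\nu_k\mathcal F\chi_1(t-k\pi)$, (S) gives

$$\|q\|_{-\sigma}^2\ll\|\chi_1\nu\|_{-\sigma}^2\ll\sum_k\langle k\rangle^{-2\sigma}|\nu_k|^2.$$

Lemma 4.1 connects the last two displays. □

*Proof of Lemma 3.2.* Write $v=\Delta*g$ and $u=q-v$, and put $D=\int q+\|u\|_{-\sigma}$. Since $\|q\|_{-1}\ll\int q$, Lemma 2.1 gives

$$\|\Delta\|_{-\sigma-\gamma-1}\ll\|v\|_{-\sigma-1}\ll D. \tag{4.6}$$

Choose $\chi\in C_c^\infty(-N-1,N+1)$ with $0\le\chi\le1$ and $\chi=1$ near $[-L-1,L+1]$. The density $g$ has bounded support and is smooth outside $[-1,1]$. Hence the map $\Delta\mapsto(1-\chi)v$ is given by a smooth compactly supported kernel, and (4.6) yields $\|(1-\chi)v\|_{-\sigma}\ll D$. It follows that $\|(1-\chi)q\|_{-\sigma}\ll D$. By Lemma 4.2, it remains to show that $\mathcal N(\chi q)\ll D$.

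The formula

$$\mathcal F(\chi u)(z_k)=\frac1{2\pi}\int\mathcal F\chi(z_k-t)\,\mathcal Fu(t)\,dt$$

and (S) give $\mathcal N(\chi u)\ll\|u\|_{-\sigma}$. To treat $\chi v$, let $v_0=A\Delta(\cdot-1)+B\Delta(\cdot+1)$. Then $\chi v_0=v_0$ and $\mathcal Fv_0(z_k)=0$. For $k\ge1$ we may therefore subtract $(k\pi)^{-\gamma}v_0$ from $v$, obtaining

$$\mathcal F(\chi v)(z_k)=\frac1{2\pi}\int\mathcal F\chi(z_k-t)\Big\{\varphi(t)-\frac{Ae^{it}+Be^{-it}}{(k\pi)^\gamma}\Big\}\mathcal F\Delta(t)\,dt.$$

The expression in braces is $O(\langle t\rangle^{-\gamma-1}\langle t-k\pi\rangle^{\gamma+1})$. For $|t-k\pi|\le k\pi/2$, this follows from (2.2) and the mean value theorem. For other $t$, the expression is bounded and $\langle t\rangle\le3\langle t-k\pi\rangle$. By (S) and (4.6),

$$\mathcal N(\chi v)\ll\|\Delta\|_{-\sigma-\gamma-1}\ll D.$$

Since $q=u+v$, the proof is complete. □

## 5. Examples

Suppose that $g$ is supported on $[-1,1]$ and is twice continuously differentiable there. Integration by parts gives

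$$\varphi(t)=\frac{g(1)e^{it}-g(-1)e^{-it}}{it}+O(t^{-2}).$$

If $g$ is positive at both endpoints, then $\gamma=1$ and $\beta=0$. Joint adaptation is then possible exactly when $s_1\le3s_0/2$. This covers the uniform, truncated normal and truncated exponential laws. In the last case the relevant zeros are not real.

For the ramp density $g(x)=(1-x)/2$ on $[-1,1]$, we have $\gamma=1$ and $A=0$. Its characteristic function has no real zeros, since $\Im\{e^{it}\varphi(t)\}=(2t-\sin2t)/(2t^2)>0$ for $t>0$, and $|\varphi(t)|\asymp\langle t\rangle^{-1}$. It therefore belongs to the classical theory. By Theorem 2.2 it has the same minimax rate as the uniform law for every $s$ and $\eta$. By Theorem 3.1(b), it permits joint adaptation on no interval.

For $g(x)$ proportional to $(1-x^2)^{\gamma-1}$ on $(-1,1)$, the asymptotics of the Bessel function $J_{\gamma-1/2}$ give

$$\varphi(t)=c\,t^{-\gamma}\{\cos(t-\pi\gamma/2)+O(t^{-1})\}.$$

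Hence $2|\beta|$ is the distance from $\gamma$ to the nearest odd integer. For noninteger $\ell$, the critical ratios are as follows.

| Error law | $\gamma$ | $\ell<1$ | $1<\ell<2$ | $2<\ell<3$ | $\ell>3$ |
|---|---|---|---|---|---|
| Arcsine | 1/2 | 2 | 1 | 1 | 1 |
| Uniform | 1 | 3/2 | 3/2 | 3/2 | 3/2 |
| Beta(5/4, 5/4) | 5/4 | 7/5 | 7/5 | 7/6 | 1 |
| Semicircle | 3/2 | 4/3 | 1 | 1 | 1 |
| Epanechnikov | 2 | 1 | 1 | 1 | 1 |
| Biweight | 3 | 7/6 | 7/6 | 7/6 | 7/6 |

All of these laws have infinitely many real zeros, with asymptotic spacing $\pi$. Within this family, joint adaptation on some interval survives for arbitrarily long supports exactly when the zeros approach the lattice $\pi\mathbb Z$, that is, when $\gamma$ is an odd integer.

## References

[1] Belomestny, D., Goldenshluger, A., 2021. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49, 615–649.

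[2] Bousquet, O., 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334, 495–500.

[3] Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 46, 1932–1960.

[4] Cohn, W.S., Verbitsky, I.E., 1995. Nonlinear potential theory on the ball, with applications to exceptional and boundary interpolation sets. *Michigan Math. J.*, 42, 79–97.

[5] Delaigle, A., Meister, A., 2011. Nonparametric function estimation under Fourier-oscillating noise. *Statist. Sinica*, 21, 1065–1092.

[6] Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

[7] Feuerverger, A., Kim, P.T., Sun, J., 2008. On optimal uniform deconvolution. *J. Stat. Theory Pract.*, 2, 433–451.

[8] Goldenshluger, A., Kim, T., 2021. Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. *Electron. J. Stat.*, 15, 3394–3427.

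[9] Hall, P., Kerkyacharian, G., Picard, D., 1998. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 922–942.

[10] Hall, P., Meister, A., 2007. A ridge-parameter approach to deconvolution. *Ann. Statist.*, 35, 1535–1558.

[11] Helson, H., Szegő, G., 1960. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51, 107–138.

[12] Huber, P.J., 1964. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 73–101.

[13] Kadec, M.I., 1964. The exact value of the Paley–Wiener constant. *Soviet Math. Dokl.*, 5, 559–561.

[14] Kamae, T., Mendès France, M., 1978. Van der Corput's difference theorem. *Israel J. Math.*, 31, 335–342.

[15] Kovrijkine, O., 2001. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 129, 3037–3047.

[16] Liu, H., Gao, C., 2019. Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.*, 13, 3613–3653.

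[17] Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

[18] Uppal, A., Singh, S., Póczos, B., 2020. Robust density estimation under Besov IPM losses. *Advances in Neural Information Processing Systems*, 33. arXiv:2004.08597.

[19] Verbitsky, I.E., Wheeden, R.L., 1995. Weighted trace inequalities for fractional integrals and applications to semilinear equations. *J. Funct. Anal.*, 129, 221–241.

[20] Wolf, J.K., 1983. Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Trans. Commun.*, 31, 458–461.
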